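# How Much Clutter Can a Spectral Memory Graph See Through?

Claude

*Autonomous unpublished manuscript*

## Abstract

A spectral memory graph retrieves a stored object from an eigenvector of the subgraph that an image switches on. We ask how dense the background clutter can be when the weights are chosen as well as possible. For the leading standard eigenvector we find a sharp critical density. Retrieval is possible when the "off" nodes outnumber the effective dimension of the stored family, and it fails for every weight matrix when they are fewer. For $m$ generic shapes in all positions, the critical density is $1/(m+1)$, whatever the size of the shapes. Normalized cuts have no such limit. At any density below 1, a translation-invariant graph recognizes and exactly segments polynomially many shapes, by recruiting clutter as hidden units.

**Keywords:** spectral memory graph, normalized cuts, clutter, shape detection, phase transition, correlation inequality

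## 1 Introduction

A familiar object can be found in a scene where nearly every detected feature belongs to something else. For a template matcher this is no surprise. If each pixel is on with probability $p<1$, a given set of $k$ pixels is completed by accident with probability $p^k$, so a large shape stands out. A memory made of pairwise connections has a harder task. All objects in all positions share the same weights, and the clutter excites all of them at once.

Cour and Shi [1] proposed such a memory. An image selects a subgraph of one learned graph, and the Normalized Cut (Ncut) eigenvector [14] of that subgraph marks the object. They trained a translation-invariant graph to pull rectangles out of random clutter. They also noted that their derivative formulas hold for standard eigenvectors, which have their own history in grouping [10]. Two questions follow. How much clutter can the best graph tolerate? And once the weights can be learned, does the normalization still matter?

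Earlier comparisons of normalized and unnormalized methods take the similarity as given. Von Luxburg, Belkin and Bousquet [15] compare their consistency, and Sarkar and Bickel [13] find a constant-factor gain from normalization in block models. The closest sharp thresholds come from phase retrieval [2, 8], where the optimization runs over one scalar preprocessing function. None of these results limits what an arbitrary weight matrix can do.

We determine the critical density for the standard eigenvector, with a converse that covers *all* weight matrices. We then show that Ncut passes this density and has no critical density of its own. Sec. 2 describes the images and the stored families, and Sec. 3 defines retrieval. Secs. 4 and 5 treat the two eigenvectors. Sec. 6 compares the results with related thresholds, and Sec. 7 concludes. Proofs are in the appendix.

## 2 Objects in Clutter

The graph has a set $V$ of $n$ nodes and a symmetric weight matrix $W$. As in [1], weights may be negative. It stores a family $\mathcal F$ of objects, each a set of $k$ nodes. The clutter $C$ contains each node independently with a fixed probability $p\in(0,1)$, and $q=1-p$. An image is either $S=C$ or $S=C\cup A$ with $A\in\mathcal F$.

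We write $W[S]$ for a principal submatrix, $W_{A,l}$ for column $l$ restricted to $A$, and $J$ for an all-ones matrix. The target for $A$ is $\psi_A=\mathbf 1_A/\sqrt k$. Throughout, $n\to\infty$, and $c$ denotes positive constants independent of $n$ and $W$.

### 2.1 Case 1: Regular Families

Let $\bar\psi$ be the mean target. The centered Hebbian matrix is

$$K=\frac n{|\mathcal F|}\sum_{A\in\mathcal F}(\psi_A-\bar\psi)(\psi_A-\bar\psi)^T. \tag{1}$$

We call $\mathcal F$ *regular with constant* $\kappa>1$ if, for a fixed $a\in(0,1/2)$, we have $k\ge n^a$ and the following hold with $\delta=n^{-a}k^{-1/2}$.

* **(R1)** All entries of $K-I$ and $K^2-\kappa I$ are $O(\delta)$.
* **(R2)** $\|K\|\le n^{o(1)}$. For each object $A$ and each $l\notin A$, both $\|K[A]-I-(\kappa-1)\psi_A\psi_A^T\|$ and $\|K_{A,l}\|$ are $O(\delta)$.

These conditions say that the objects cover the nodes evenly and that no pair of nodes is special. The number $n/\kappa\sim(\operatorname{tr}K)^2/\operatorname{tr}K^2$ is the *effective dimension* of the family.

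### 2.2 Case 2: Geometric Shapes

Let $V=\mathbb Z_s^2\times\mathbb Z_t$ be the group of edge positions and orientations. A *Shape Graph* [1] has weights $W_{ij}$ that depend only on $i-j$.

*Generic shapes* $A_1,\dots,A_m$ consist of $k$ independent uniform points each, where $n^{a'}\le k\le n^{1/20}$ for a fixed $a'>0$. The stored family consists of all their $mn$ translates.

**Proposition 2.1 (Generic shapes are regular)** *For fixed $m$, with probability $1-o(1)$, this family is regular with $\kappa=1+1/m$.*

## 3 Margin and Error of Retrieval

**Definitions** The *standard readout* $(\lambda(S),X(S))$ is the top eigenpair of $W[S]$. Its *spectrum* consists of all eigenvalues of $W[S]$.

The *Ncut readout* is the second eigenpair of $W[S]X=\lambda DX$, where $D=\operatorname{diag}(W[S]\mathbf 1)$ must be positive. Its spectrum consists of the eigenvalues from the second onward.

For either readout, $W$ *retrieves $\mathcal F$ with margin $\eta\in(0,1]$ and error $\varepsilon$* if there are a level $z$ and a width $w>0$ such that, for each $A\in\mathcal F$, both of the following hold with probability at least $1-\varepsilon$.

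1. **Recognition.** The spectrum of $C$ lies in $[z-w,\,z-\eta w]$, and $\lambda(C\cup A)\ge z+\eta w$.
2. **Segmentation.** For a suitable sign of $X=X(C\cup A)$, its restriction $X_A$ is nonzero and $\big\|X_A/\|X_A\|-\psi_A\big\|\le\varepsilon$.

Retrieval is *exact* if, on the same event, $A=\{i:X_i>\frac12\max_jX_j\}$.

The first condition asks that the object lift an eigenvalue clear of the clutter. The second is the part of the error energy of [1] that falls on the object. It puts no constraint on the background values of $X$, or on the share of $\|X\|$ that the object carries.

## 4 Critical Density for Standard Eigenvectors

**Theorem 4.1 (Critical density)** *Let $\mathcal F$ be regular with constant $\kappa$, use the standard readout, and put*

$$p^*=1-1/\kappa. \tag{2}$$

*(i) If $p<p^*$, the graph*

$$W=K(K+\sigma I)^{-1},\qquad \sigma=(q\kappa-1)/p, \tag{3}$$

*retrieves $\mathcal F$ exactly, with margin $n^{-o(1)}$ and error $n^{-c}$.*

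*(ii) If $p>p^*$, every symmetric $W$ that retrieves $\mathcal F$ with margin $\eta$ and error $\varepsilon$ satisfies $\varepsilon\ge c\eta^2-n^{-c}$.*

Above $p^*$, the performance in (i) is therefore impossible, and so is vanishing error at a constant margin. The condition $p<p^*$ says that the expected number $qn$ of "off" nodes exceeds the effective dimension $n/\kappa$. The graph in Eq. 3 is a known regularization [3] of the projection rule for associative memories [11].

**Corollary 4.2** *For $m$ generic shapes, the critical density is $1/(m+1)$. Below it, a Shape Graph succeeds. Above it, every graph fails, invariant or not.*

This follows from Proposition 2.1, since $K$ is then translation-invariant. Even one generic shape is lost once more than half of the nodes are on.

Both halves of Theorem 4.1 use the next lemma. It writes a matrix $U$ as the average of positive semidefinite matrices supported on the image.

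**Lemma 4.3** *Fix $a>0$ and $f_0\in[q^2,q)$, and let $1/n\le\delta\le n^{-a}$. Let $U\succ0$, and let $A\subset V$ be possibly empty. Suppose that the entries of $U-qI$ and $U^2-f_0I$, and the norms $\|U_{A,l}\|$ for $l\notin A$, are $O(\delta)$. Then there are $\zeta=\delta n^{o(1)}\ge\delta$ and a random matrix $G\succeq0$, defined jointly with $C$, such that:*

*(a) $\mathbb EG=U$, and $\mathbb E\|(G-U)[A]v\|^2\le\zeta^2\|U\|^2$ for each unit $v\in\mathbb R^A$. If $A$ is empty, then $\operatorname{tr}G^2=O(n)$ always.*

*(b) With probability $1-O(n^{-10})$, $G$ vanishes outside $S\times S$, where $S=C\cup A$, and*

$$G[S]^{-1}=U^{-1}[S]-\operatorname{diag}(s),\qquad s=0\text{ on }A,\quad |s_l-1|\le\zeta\text{ on }S\setminus A. \tag{4}$$

*On this event, also $\|G\|\le n^{o(1)}\|U\|$ and $\|G_{A,l}\|\le\zeta$ for $l\notin A$.*

The proof deletes nodes at random times while moving a diagonal shift, so that the inverse matrix is a martingale. The idea is related to the random characteristics of [16]. The bound $f_0<q$ is the one predicted by free probability; see [6] for spectral distributions of random submatrices of incoherent projections.

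The main new step is the converse. For any candidate $W$, eliminating the clutter leaves a Schur complement $T$ that vanishes on $C$ and *decreases* as $C$ grows. When $p>p^*$, the lemma writes $qK$, up to a small error, as the mean of a matrix $F$ that is supported on $C$ and *increases* with $C$. A matrix form of Harris's inequality [4] (see also [12]) then gives, up to small errors,

$$0=\mathbb E\operatorname{tr}(TF)\le\operatorname{tr}(\mathbb ET\,\mathbb EF)=q\operatorname{tr}(K\,\mathbb ET).$$

Retrieval would make the last trace negative.

## 5 Normalized Cuts Have No Critical Density

The argument above relies on $W[S]$ being a submatrix of one fixed matrix. The Ncut problem also contains $D$, whose entries are linear measurements of the whole image. Suitable weights turn these measurements into template scores.

**Theorem 5.1 (Retrieval at every density)** *There is an absolute constant $c_0>0$ with the following property. Fix any $p\in(0,1)$, and take $m\le k^{c_0}$ generic shapes. With probability $1-o(1)$, some Shape Graph retrieves all their translates exactly under the Ncut readout, with margin $1/3$ and error $n^{-c}$.*

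At a fixed density, the standard readout thus fails for every fixed $m>q/p$, while Ncut holds $k^{c_0}$ shapes. The graph is built as follows.

1. For each shape $A_j$, draw a set $H_j$ of $L=\lceil\log^2n\rceil$ uniform *hidden points*.
2. Join two nodes when their difference is $\pm(x-h)$ for some $j$, $x\in A_j$ and $h\in H_j$. Let $B$ be the adjacency matrix and $d$ the degree, and put $B^\circ=B-\frac dnJ$.
3. With $\omega=k^{0.7}$, set

$$W=\omega I-B^\circ+\frac{2k}{pn}J. \tag{5}$$

When a shape is present, the clutter nodes that happen to lie on its hidden points have abnormal degrees, and the eigenvector concentrates on them. Each of them sends a signal to the shape. It also sends a signal to several ghost copies, some of them reflected because $W$ is symmetric. The copies of the true shape add up, while the ghosts fall in different places. Moving a twin image aside with a displaced reference is the idea of off-axis holography [7].

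## 6 Comparison with Phase Retrieval and Planted Subgraphs

For one shape, Eq. 3 is a Fourier multiplier built from the power spectrum. The image acts as a support constraint with oversampling ratio $1/p$, so the computation resembles spectral initialization in phase retrieval. For Haar sensing matrices, Dudeja et al. [2] proved a threshold at oversampling ratio 2, as predicted in [8]. Their near-optimal filters have the form of Eq. 3, and so their work anticipates our value $1/2$.

Their negative result concerns a fixed function applied to each measurement. Theorem 4.1(ii) allows all $n(n+1)/2$ weights to be tuned to the family, and applies to every regular family. In exchange, it uses a more demanding notion of success than nonzero correlation.

Degrees have long been used to find planted cliques [5]. Ma and Kunisky [9] add a nonlinear function of the degrees to the diagonal of a spiked matrix, which lowers the spectral threshold by a constant factor. In their problem the matrix is the data. Here the matrix is ours to design, and the degrees remove the threshold altogether.

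## 7 Conclusion

The paper has two results. First, a memory read by its leading standard eigenvector has critical clutter density $1-1/\kappa$, and no choice of weights improves it. Second, on generic shapes and under the same criterion, Ncut works at every density. Learning the weights therefore cannot substitute for the normalization.

Some questions remain. The converse does not cover $p=p^*$, lower standard eigenvectors, or eigenvectors far from constant on the object. The Ncut vector of Theorem 5.1 segments exactly, but most of its norm lies on a few background nodes. We do not know whether gradient descent on the full error energy would find such a graph.

## 8 Appendix

Vectors and matrices on a subset of $V$ are padded with zeros when needed. Error terms for them refer to the Euclidean and operator norms.

### Proof of Proposition 2.1

Call a list of points *free* if no nontrivial integer combination of them, with coefficients of total absolute value at most 12, vanishes. In a free list, two signed sums of at most six points are equal only if they are formally equal.

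A fixed combination of uniform points vanishes with probability $O(1/n)$. A list of at most $k^{3/2}$ uniform points is therefore free with probability $1-O(k^{18}/n)=1-o(1)$. By Hoeffding's inequality, with probability $1-o(1)$,

$$\Big|\sum_{x\in A_j}\chi(x)\Big|=O(\sqrt{k\log n})\quad\text{for all } j \text{ and all nontrivial characters }\chi. \tag{6}$$

Assume both events. Then $K=I+R-\frac knJ$. Here $R_{ij}=1/(mk)$ if $i-j$ is one of the $mk(k-1)$ nonzero differences within a shape, and $R_{ij}=0$ otherwise. Also $K^2=(I+R)^2-\frac{k^2}nJ$.

The diagonal entries of $R^2$ are $1/m+O(1/k)$. A nonzero element has $O(k)$ representations as a sum of two differences, since at most one pair of points can cancel. The other entries of $R^2$ are thus $O(1/k)$. This gives (R1) with error $O(1/k)$.

Eq. 6 gives $\|K\|=O(\log n)$. For a shape $A$, we have $K[A]=I+\frac1{mk}(J-I)-\frac knJ$. If $l\notin A$, an expression $l=x'+(x-y)$ with $x'\in A$ and $x\neq y$ in a common shape has no cancellation. It determines $x'$ up to two choices, so $\|K_{A,l}\|=O(1/k)$. Hence (R1) and (R2) hold with $a=a'/2$. □

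### Proof of Lemma 4.3

**The process.** Give each node outside $A$ an independent exponential clock of rate 1, and call it *alive* until the clock rings. The nodes alive at $t^*=\ln(1/p)$ form $C\setminus A$.

Let $G_t$ be the inverse of $U^{-1}-\operatorname{diag}(s)$ restricted to $A$ and the living nodes. Start from $s=0$, and let $\dot s_l=1/G_{ll}$ for living $l$. Put

$$\Delta_l=Ge_le_l^TG/G_{ll},\qquad Q=G^2.$$

Between rings, $\dot G=\sum_l\Delta_l$. Here and below, $l$ ranges over living nodes. When $l$ rings, the Schur complement formula gives the jump $G\to G-\Delta_l$. Thus $G$ stays positive definite on its index set, and it is a martingale while it stays bounded.

Let $g=qe^t$, and let $f$ solve $\dot f=f+f^2/g^2$ with $f(0)=f_0$. Explicitly,

$$g^2/f=1-(1-q^2/f_0)e^t.$$

Since $f_0<q$, the function $f$ is bounded on $[0,t^*]$.

The *deviations* $Z_\alpha$ are the numbers $(G-gI)_{ij}$ and $(Q-fI)_{ij}$ and the vectors $b_j=G_{A,j}$, for living $i,j$. Let $\Lambda=\max_\alpha|Z_\alpha|$. We work while $\Lambda\le n^{-a/2}$. In this range $G_{ll}\asymp1$ and $Q_{ll}=O(1)$, so $\operatorname{tr}\Delta_l=O(1)$ and $G$ cannot blow up. There are at most $n$ jumps, so Dynkin's formula applies to the stopped process.

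**Jumps and drifts.** Let $d_{\alpha l}$ be the jump of $Z_\alpha$ when a node $l$ other than its indices rings. For the three kinds of deviation, these jumps are

$$-\frac{G_{il}G_{lj}}{G_{ll}},\qquad -\frac{G_{il}Q_{lj}+Q_{il}G_{lj}}{G_{ll}}+\frac{G_{il}G_{lj}Q_{ll}}{G_{ll}^2},\qquad -\frac{b_lG_{lj}}{G_{ll}}. \tag{7}$$

All are $O(\Lambda^2)$. We claim that the drift $\mu_\alpha=\dot Z_\alpha+\sum_ld_{\alpha l}$ is $O(\Lambda)$.

For the first kind, the drift is $2G_{ij}$ if $i\ne j$ and $G_{ii}-g$ if $i=j$. For the third kind it is $b_j$. For the second kind it is

$$\sum_{l\in\{i,j\}}(\Delta_lG+G\Delta_l)_{ij}+\sum_{l\ne i,j}G_{il}G_{lj}\frac{Q_{ll}}{G_{ll}^2}-\dot fI_{ij}.$$

The first sum is $2fI_{ij}+O(\Lambda)$. In the second sum we use

$$\frac{Q_{ll}}{G_{ll}^2}=\frac f{g^2}+O(\Lambda),\qquad \sum_l|G_{il}G_{lj}|=O(1),\qquad \sum_{l\ne i,j}G_{il}G_{lj}=(f-g^2)I_{ij}+O(\Lambda).$$

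The main terms cancel by the equation for $f$, which proves the claim.

**The deviations stay small.** Let $r=\lceil\log n/\sqrt{\log\log n}\rceil$ and $\Phi=\sum_\alpha|Z_\alpha|^r$. The Taylor remainder of $|Z+d|^r$ after its linear term is at most

$$r^2|d|^2(|Z|+|d|)^{r-2}\le er^2|d|^2|Z|^{r-2}+((r+1)|d|)^r.$$

Removing a deviation when one of its indices dies only lowers $\Phi$. The generator applied to $\Phi$ is therefore at most

$$r\sum_\alpha|Z_\alpha|^{r-1}|\mu_\alpha|+er^2\sum_\alpha|Z_\alpha|^{r-2}\sum_l|d_{\alpha l}|^2+\sum_{\alpha,l}((r+1)|d_{\alpha l}|)^r.$$

There are at most $3n^2$ deviations, so the first term is $O(rn^{2/r})\Phi$ by Hölder's inequality. The third is at most $3n^3\,O(r\Lambda)^r\Lambda^r\le\Phi$.

For the second term, the symmetric matrix $(G_{il}^2)$ on the living nodes has row sums $O(1)$. Its norm on $\ell^{r/2}$ is thus $O(1)$, uniformly in $r$. Each term of Eq. 7 is bounded by a constant times $|G_{il}|$ or $|G_{lj}|$ times a deviation. Hence the array $\big(\sum_l|d_{\alpha l}|^2\big)_\alpha$ has $\ell^{r/2}$ norm $O(\Phi^{2/r})$. By Hölder's inequality, the second term is $O(r^2)\Phi$.

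It follows that $e^{-\Gamma t}\Phi$ is a supermartingale for some $\Gamma=O(rn^{2/r}+r^2)=o(r\log n)$. Initially $\Phi\le3n^2O(\delta)^r$. By the maximal inequality, there is $\zeta_0=\delta n^{o(1)}$ such that $\Lambda$ reaches $\zeta_0$ by time $t^*$ with probability at most $n^{-10}$.

Stop when $\Lambda$ reaches $\zeta_0$, or at $t^*$ if it does not, and let $G$ be the stopped matrix. Then $\mathbb EG=U$. If $A$ is empty, then $\operatorname{tr}G^2=O(n)$, because this holds before stopping and jumps only decrease $G$. If $\Lambda$ never reaches $\zeta_0$, each survivor has

$$s_l=\int_0^{t^*}\frac{dt}g+O(\zeta_0)=1+O(\zeta_0),\qquad |b_l|\le\zeta_0.$$

**The norm.** Write $\Delta_l=vv^T$ and $G^\theta=G-\theta vv^T$, which is positive semidefinite for $0\le\theta\le1$. The moments $m_j=v^T(G^\theta)^jv$ satisfy

$$\frac{dm_j}{d\theta}=-\sum_{i=0}^{j-1}m_im_{j-1-i}\le0.$$

By Hölder's inequality, $m_im_{r-2-i}\le m_0m_{r-2}$. The first derivative of $\operatorname{tr}(G^\theta)^r$ is $-rm_{r-1}$, so its second derivative is at most $r^2|v|^2\,v^TG^{r-2}v$.

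Now $|v|^2=O(1)$ and $\sum_l\Delta_l\preceq O(1)G^2$. The first-order terms of the jumps cancel the drift, so the generator of $\operatorname{tr}G^r$ is at most $O(r^2)\operatorname{tr}G^r$. At every time, the stopped process therefore satisfies

$$\mathbb E\|G_t\|^r\le ne^{O(r^2)}\|U\|^r=(n^{o(1)}\|U\|)^r.$$

Markov's inequality completes (b).

Finally, for a unit $u\in\mathbb R^A$, the martingale $G[A]u$ has jumps $-b_l(b_l^Tu)/G_{ll}$. Its variance grows at rate at most $O(\zeta_0^2)\|Gu\|^2$. The norm bound now gives the remaining part of (a), with $\zeta=\zeta_0n^{o(1)}$. □

### Proof of Theorem 4.1(i)

Put $\beta=p/(\kappa-1)$. The hypothesis $p<p^*$ says that $\beta<q$. Let

$$U=qI+\beta(K-I)\succeq(q-\beta)I.$$

The graph of Eq. 3 equals $I-\sigma\beta U^{-1}$. Retrieval is unchanged by adding a multiple of $I$ or by positive scaling, so we may take $W=-U^{-1}$.

Fix an object $A$ and write $\psi=\psi_A$. Lemma 4.3 applies with $f_0=q^2+\beta p<q$. By (R2), $U[A]=qI+p\psi\psi^T+O(\delta)$.

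Put $\rho=n^{-a/2}k^{-1/2}$. Apply part (a) of the lemma to $\psi$ and to the $k$ coordinate vectors, and use Markov's inequality. With probability $1-n^{-c}$, part (b) holds together with

$$\|G[A]\psi-\psi\|=O(\rho),\qquad \|G[A]-U[A]\|=o(1),\qquad |A\setminus C|\ge qk/2.$$

Work on $S=C\cup A$, and let $P$ project onto $\mathbb R^A$. By Eq. 4,

$$N:=U^{-1}[S]-I=G^{-1/2}\big(I-G^{1/2}PG^{1/2}\big)G^{-1/2}+O(\zeta).$$

The nonzero eigenvalues of $G^{1/2}PG^{1/2}$ are those of $G[A]$, and all but one are $q+o(1)$. The second smallest eigenvalue of $N$ is therefore at least $p/(2\|G\|)-O(\zeta)$. This is at least a deterministic $\theta=n^{-o(1)}$.

Let $y=G\psi$. Then $\|y_A-\psi\|=O(\rho)$, $|y_l|\le\zeta$ outside $A$, and $1/2\le\|y\|\le n^{o(1)}$. Moreover,

$$Ny=\psi-y_A+O(\zeta\|y\|)=O(\rho).$$

So the smallest eigenvalue of $N$ is $O(\rho)$ in absolute value, and $y$ lies within $O(\rho/\theta)$ of a multiple of its unit eigenvector $X$. This $X$ is the standard readout. Since $\rho/\theta\le n^{-c}k^{-1/2}$, the segmentation condition holds and the segmentation is exact.

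These estimates also give $\|X_{A\setminus C}\|^2\ge n^{-o(1)}$. A unit vector $u$ supported on $C$ has $\langle u,X\rangle^2\le1-\|X_{A\setminus C}\|^2$. Hence

$$u^TNu\ge\theta\|X_{A\setminus C}\|^2-O(\rho)\ge\theta'$$

for a deterministic $\theta'=n^{-o(1)}$. The spectrum of $C$ thus lies in $[-1/(q-\beta),\,-1-\theta']$, while $\lambda(S)\ge-1-O(\rho)$. Take $z=-1-\theta'/2$ and $w=1/(q-\beta)$. □

### Proof of Theorem 4.1(ii)

**A correlation inequality.** Suppose that $T(C)$ decreases and $F(C)$ increases with $C$, in the positive semidefinite order. Then

$$\mathbb E\operatorname{tr}(TF)\le\operatorname{tr}(\mathbb ET\,\mathbb EF). \tag{8}$$

With one random node, the left side minus the right side is $pq\operatorname{tr}[(T_1-T_0)(F_1-F_0)]\le0$. Averaging over one node preserves monotonicity in the others, so Eq. 8 follows by induction.

**The decreasing matrix.** We may assume $\varepsilon\le p^2/2$. Put $M=(zI-W)/w$. With probability at least $1-\varepsilon$, we have $\eta I\preceq M[C]\preceq I$.

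Every node belongs to some such $C$, so $|M_{ii}|\le1$. The padded matrix $M[C]$ has mean $p^2M+pq\operatorname{diag}(M)$. Thus $p^2\|M\|\le2+\varepsilon\|M\|$, which gives $\|M\|\le4/p^2$.

Call $C$ *good* if $M[C]\succeq\eta I$. Subsets of good sets are good. For good $C$, put $T=M-M\,M[C]^{-1}M$, so that

$$u^TTu=\min_{y\in\mathbb R^C}(u+y)^TM(u+y). \tag{9}$$

Then $T$ annihilates $\mathbb R^C$, and $\|T\|\le b$ for some $b=O(1/\eta)$. For all other $C$, put $T=-bI$. By Eq. 9, $T$ is decreasing.

When retrieval of $A$ succeeds, $C$ is good and the unit eigenvector satisfies $X^TMX\le-\eta$. Since $X-X_A$ is supported on $C$, Eq. 9 gives $X_A^TTX_A\le-\eta$. The segmentation condition then gives $\psi_A^TT\psi_A\le-\eta+2b\varepsilon$.

Average over $C$ and $A$, and use $\|\bar\psi\|^2=1-\operatorname{tr}K/n=O(\delta)$. We obtain

$$\tfrac1n\operatorname{tr}(K\,\mathbb ET)\le-\eta+O(b(\varepsilon+\delta)). \tag{10}$$

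**The increasing matrix.** The hypothesis $p>p^*$ says that $q^2\kappa<q$. By (R1), Lemma 4.3 applies to $U=qK+\delta I$, with $A$ empty and $f_0=q^2\kappa$.

Let $M_0=U^{-1}-(1-2\zeta)I$. Define $F=M_0[C]^{-1}$ if $M_0[C]\succeq\zeta I$, and $F=I/\zeta$ otherwise. In the first case,

$$u^TFu=\max_{y\in\mathbb R^C}(2u^Ty-y^TM_0y),$$

so $F$ is increasing.

On the event of Eq. 4, $M_0[C]$ lies between $G[C]^{-1}+\zeta I$ and $G[C]^{-1}+3\zeta I$. Hence $G-3\zeta G^2\preceq F\preceq G$. The complementary event has probability $O(n^{-10})$, and $\operatorname{tr}G^2=O(n)$ always. The expected trace norm of $F-G$ is therefore $O(\zeta n)$.

**Comparison.** If $C$ is good and $G$ is supported on $C$, then $\operatorname{tr}(TG)=0$. In all cases, $\operatorname{tr}(TG)\ge-b\operatorname{tr}G\ge-O(bn)$. Using Eq. 8 and $\mathbb EG=U$, we get

$$-O(bn(\varepsilon+\zeta))\le\mathbb E\operatorname{tr}(TF)\le\operatorname{tr}(\mathbb ET\,\mathbb EF)\le q\operatorname{tr}(K\,\mathbb ET)+O(bn\zeta).$$

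Together with Eq. 10, this gives $\eta=O(b(\varepsilon+\zeta))$. Hence $\eta^2=O(\varepsilon+\zeta)$. □

### Proof of Theorem 5.1

We let $\tilde O$ hide absolute powers of $m\log n$. We choose $c_0$ so small that each of the finitely many such factors below is at most $k^{0.01}$.

**Counting.** With probability $1-o(1)$, the shapes and hidden points together are free and Eq. 6 holds. Fix such a choice. Then $d=2mLk$ and $\|B^\circ\|=\tilde O(\sqrt k)$. By invariance and symmetry, it suffices to treat $A=A_1$. Write $H=H_1$. The graph $B$ has three properties.

* **(F1)** Every node of $A$ is adjacent to every node of $H$. A node outside $H$ has at most two neighbors in $A$, and a node outside $A$ has at most two neighbors in $H$.
* **(F2)** Distinct $h,h'\in H$ are not adjacent. Their common neighbors are the $2k$ nodes $x$ and $h+h'-x$, for $x\in A$.
* **(F3)** No walk of length two joins $H$ to $A$, and all entries of $B^3$ are $\tilde O(k)$.

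For (F1), a neighbor of $x'\in A$ has the form $x'\pm(x-h)$. Either it reduces to a point of $H$, or it determines $x'$ up to two choices. The other statement is symmetric.

For (F2), the shape points along a walk from $h$ to $h'$ must cancel. For (F3), a walk from $H$ to $A$ of length at most two must use an odd number of shape points. Also, among the three shape points of a walk of length three, at most one pair cancels.

**Eigenvalues.** Let $S=C\cup A$, $Y=H\cap C$ and $N=S\setminus Y$. By (F1), (F2) and Hoeffding's inequality, the following hold with probability $1-n^{-c}$.

* $|Y|\ge pL/2$ and $|S|=pn+\tilde O(\sqrt n)$.
* Each node $i$ has $pd+qk\mathbf 1_H(i)+\tilde O(\sqrt k)$ neighbors in $S$, and $pd+\tilde O(\sqrt k)$ neighbors in $C$.
* Distinct nodes of $H$ have $(1+p)k+\tilde O(\sqrt k)$ common neighbors in $S$.

Put $d_0=2k+\omega$ and $d_1=d_0-qk$. Up to $\tilde O(\sqrt k)$, the degrees $D_{ii}$ equal $d_0$ on $N$ and $d_1$ on $Y$. In particular, they are positive.

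Let $\lambda_-=\omega/d_0$ and $\lambda_+=\omega/d_1$, so that $\lambda_+-\lambda_-\asymp k^{-0.3}$. Then

$$D^{-1/2}W[S]D^{-1/2}=\lambda_+I_Y\oplus\Big(\lambda_-I_N+(1-\lambda_-)\frac{J_N}{|N|}\Big)+\tilde O(k^{-1/2}).$$

By Weyl's inequality, the top eigenvalue is the trivial eigenvalue 1, and the next $|Y|$ are $\lambda_++\tilde O(k^{-1/2})$. For the image $C$, the same estimate holds without the block $Y$, so its spectrum is $\lambda_-+\tilde O(k^{-1/2})$. Recognition with margin $1/3$ follows, with $z=(\lambda_++\lambda_-)/2$ and $w=\lambda_+-\lambda_-$.

**Eliminating $N$.** Let $(\lambda,x)$ be one of the $|Y|$ eigenpairs near $\lambda_+$, with $\|x\|=1$. It satisfies $\mathbf 1^TDx=0$ and

$$(\lambda D-\omega I)x=-B^\circ x+\nu\mathbf 1\ \text{ on }S,\qquad \nu=\frac{2k}{pn}\mathbf 1^Tx. \tag{11}$$

Put $\gamma=\lambda_+d_0-\omega\asymp k^{0.7}$. The diagonal matrix $E=(\lambda D-\omega I)[N]$ equals $\gamma(I+\tilde O(k^{-0.2}))$, and $\|E^{-1}B^\circ\|=\tilde O(k^{-0.2})$. Solving Eq. 11 on $N$ gives

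$$x_N=\sum_{j\ge1}(-E^{-1}B^\circ)^jx_Y+\nu(E+B^\circ[N])^{-1}\mathbf 1. \tag{12}$$

We first show that $\nu$ is negligible. The terms $j\le4$ have $\ell^1$ norm $\tilde O(k^{1.2})$. The terms $j\ge5$ have total Euclidean norm $\tilde O(1/k)$. Since $n\ge k^{20}$,

$$\|x_N\|_1\le\tilde O(\sqrt n/k)+O(n|\nu|/\gamma)=\tilde O(\sqrt n/k)+O(k^{0.3})|\mathbf 1^Tx|.$$

On the other hand, $\mathbf 1^TDx=0$ gives $|\mathbf 1^Tx|\le\tilde O(k^{-1/2})\|x_N\|_1+\tilde O(1)$. The two bounds imply $|\mathbf 1^Tx|=\tilde O(\sqrt n\,k^{-3/2})$. Consequently,

$$\|\nu\mathbf 1\|=\tilde O(k^{-1/2}),\qquad x_N=-\gamma^{-1}(B^\circ x_Y)_N+\tilde O(k^{-0.4}),\qquad \|x_N\|=\tilde O(k^{-0.2}). \tag{13}$$

**The vector on $Y$.** Substitute Eq. 13 into the rows of Eq. 11 indexed by $Y$. On these rows, $B^\circ$ and $B$ differ by $\tilde O(k/\sqrt n)$ in norm, and $B[Y]=0$. We get

$$(\lambda d_1-\omega)x_Y=\gamma^{-1}B_{Y,N}B_{N,Y}\,x_Y+\tilde O(k^{0.2}).$$

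The neighbor counts give $B_{Y,N}B_{N,Y}=\alpha I+(1+p)kJ+\tilde O(\sqrt k)$, where $\alpha=pd+qk-(1+p)k$. Since $k/\gamma\asymp k^{0.3}$,

$$Jx_Y=\mu(\lambda)x_Y+\tilde O(k^{-0.1}),$$

where $\mu$ is a fixed increasing affine function. Each $x_Y$ is thus within $\tilde O(k^{-0.1})$ of one of the two eigenspaces of $J$. Correspondingly, $\mu(\lambda)$ is close to $0$ or to $|Y|$.

Choose the $|Y|$ eigenvectors to be $D$-orthogonal. By Eq. 13, their restrictions to $Y$ are orthonormal up to $\tilde O(k^{-0.4})$. Exactly one of them is therefore close to a constant vector. It has the largest $\mu(\lambda)$, so it is the Ncut vector. Rescale it so that

$$x_Y=-u,\qquad u=\mathbf 1_Y+\tilde O(k^{-0.1}).$$

**The entries on $N$.** We evaluate Eq. 12 to entrywise accuracy $\tilde O(k^{-0.1})/\gamma$.

The term containing $\nu$ and the terms $j\ge4$ are within this error in Euclidean norm. Replacing $B^\circ$ by $B$ in the terms $j\le3$ changes each entry by $\tilde O(k/n)$. After this replacement:

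* The term $j=3$ has entries $\tilde O(k/\gamma^3)$ by (F3), which is within the error.
* The term $j=2$ is nonpositive, and it vanishes on $A$ by (F3).
* The term $j=1$ is $E^{-1}Bu$. By (F1), $(Bu)_i=|Y|+\tilde O(k^{-0.1})$ on $A$, and $(Bu)_i\le2+o(1)$ elsewhere.

Since $x$ is negative on $Y$, we conclude that

$$\gamma x_i=|Y|+\tilde O(k^{-0.1})\ \text{ on }A,\qquad \gamma x_i\le3\ \text{ on }S\setminus A.$$

As $|Y|\ge pL/2\to\infty$, the segmentation condition holds with error $n^{-c}$, and thresholding at half the maximum returns exactly $A$. □
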